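# Sharp Rates for Full-Support Estimation of Standard Auction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many auctions must be observed to learn the bid distributions of $k$ independent, asymmetric bidders on their whole support, when each auction reveals only its winner and price. We assume only continuity and a lower bound $\lambda$ on the densities. For first-price auctions the answer is, up to absolute constants, $\varepsilon^{-2}(2\lambda\varepsilon)^{-(k-1)}$ in Lévy distance and, for $k\ge4$, $\big(\frac{1-\lambda}{2\lambda\varepsilon}\big)^{k-1}$ in Wasserstein distance. The upper bound of Cherapanamjeri, Daskalakis, Ilyas and Zampetakis had exponent $4k+2$. For second-price auctions we obtain the same rates up to a factor polynomial in $k/\lambda$ and independent of $\varepsilon$, without the density upper bound that their theorem requires. With three bidders the two formats separate: the optimal Wasserstein error from $n$ auctions has order $\sqrt{\log n/n}$ under first-price rules and $\log n/\sqrt n$ under second-price rules. All our estimators run in polynomial time.

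## 1 Introduction

Auction records often state who won and at what price, and nothing about the other bids. Recovering each bidder's bid distribution from such records is the first step of many structural analyses. It is hardest at the bottom of the support, since a low bid is seen only when nearly all its rivals are lower still.

Cherapanamjeri, Daskalakis, Ilyas and Zampetakis [CDIZ22] gave the first finite-sample guarantees for independent, asymmetric, non-parametric bidders. Their two main full-support theorems are the strongest published bounds we know of.

For first-price auctions with densities at least $\lambda$, they show that $\tilde O\big((2/(\lambda\varepsilon))^{4k}\varepsilon^{-2}\big)$ records suffice for Wasserstein error $\varepsilon$, and that $\Omega\big((8\lambda\varepsilon)^{-(k-1)}\big)$ are needed (their Theorems 2.2 and 2.6). For second-price auctions with densities between $\alpha$ and $\eta$, they show that $\varepsilon^{-C_{\alpha,\eta}k}$ records suffice for Kolmogorov error $\varepsilon$, provided $\varepsilon$ is exponentially small in $k$ (their Theorem 3.3).

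We improve both theorems, using only the assumption of the first. The resulting sample sizes at constant confidence are as follows.

| Distance and format | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| $S_L$: Lévy, either format | $\varepsilon^{-2}(2\lambda\varepsilon)^{-1}$ | $\varepsilon^{-2}(2\lambda\varepsilon)^{-2}$ | $\varepsilon^{-2}(2\lambda\varepsilon)^{-(k-1)}$ |
| $S_1$: Wasserstein, first-price | $\dfrac1{\lambda\varepsilon^2}$ | $\dfrac{\log(1/\varepsilon)}{(\lambda\varepsilon)^2}$ | $\left(\dfrac{1-\lambda}{2\lambda\varepsilon}\right)^{k-1}$ |
| $S_2$: Wasserstein, second-price | $\dfrac1{\lambda\varepsilon^2}$ | $\dfrac{\log^2(1/\varepsilon)}{(\lambda\varepsilon)^2}$ | $\left(\dfrac{1-\lambda}{2\lambda\varepsilon}\right)^{k-1}$ |

▶ For first-price auctions, Theorem 2.2 shows that $S_L$ and $S_1$ are the sample complexities up to absolute constants. No factor $C^k$, power of $k$ or logarithm is hidden.

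▶ For second-price auctions, Theorem 3.2 shows that $S_L$ and $S_2$ are the sample complexities up to a factor $O(k^3/\lambda^2)$. This fixes the order in $\varepsilon$, including logarithms, and the base of the exponential in $k$. Bids may cluster arbitrarily tightly and need not have densities. The proof rests on a new one-pass estimator and an exact identity showing that its errors, suitably measured, are not amplified.

These results relate to earlier work as follows.

- Identification from the winner and price is due to Athey and Haile [AH02], building on Meilijson [Mei81]. Komarova [Kom13] proves second-price identification through a system of differential equations. Like [CDIZ22], we start from such a system.
- Menzel and Morganti [MM13] obtain rates for symmetric bidders. Blum, Mansour and Morgenstern [BMM15] use Kaplan–Meier ideas when the observer may insert bids. Marla, Xu and Zhou [MXZ26] learn reserve prices from censored bids of symmetric bidders.
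- Our first-price base estimator is that of [CDIZ22], a reversed Nelson–Aalen estimator, and we analyze it by classical martingale methods [ABGK93]. See [BLM99] for a related non-asymptotic inequality. Our lower bounds develop the one-weak-bidder example of [CDIZ22].
- The second-price analysis borrows two general ideas. One is the sign argument showing that Markov chains contract $\ell_1$ distance. The other is uniform approximation of a path by a path of small variation, as in Łochowski's work on truncated variation [Loc11].

### 1.1 Preliminaries

**The model.** In each auction the bids $X_i\sim F_i$, $i\in[k]$, are drawn afresh and independently. The class $\mathcal F_{k,\lambda}$ consists of the tuples of continuous distribution functions with $F_i(0)=0$, $F_i(1)=1$ and
$$F_i(y)-F_i(x)\ge\lambda(y-x)\qquad(0\le x\le y\le1).$$
This is the class of [CDIZ22, Theorem 2.2]. We write $H=\prod_jF_j$ and $U_i=\prod_{j\ne i}F_j$. Note that
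$$\lambda x\le F_i(x)\le1-\lambda(1-x),\qquad U_i(x)\ge(\lambda x)^{k-1}.\tag{1}$$

**Distances.** The Wasserstein distance is $\mathcal W(F,F')=\int_0^1|F-F'|\,dx$. The Lévy distance $D_L(F,F')$ is the least $\varepsilon$ such that $F(x-\varepsilon)-\varepsilon\le F'(x)\le F(x+\varepsilon)+\varepsilon$ for all $x$. Squared Hellinger distance is $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We write $\mathrm{TV}(D)$ for the total variation of a path $D$.

**Sample complexity.** Throughout, $k\ge2$, $\lambda\le1/2$, $\delta\le1/10$ and $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. The letter $C$ and all order notation hide only absolute constants. Since the classes are nested, the upper bounds for $\lambda=1/2$ also apply to larger $\lambda$.

For a distance $d$, let $n_1(d)$ be the least number of first-price records from which some estimator achieves
$$\Pr\big(\max_id(\hat F_i,F_i)>\varepsilon\big)\le\delta\qquad\text{for all }F\in\mathcal F_{k,\lambda}.$$
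Define $n_2(d)$ likewise for second-price records. Our lower bounds hold even for estimating $F_1$ alone.

**Martingales.** We use two standard facts.

(M1) Take $n$ i.i.d. pairs $(T,Z)$ for which $P_i(t)=\Pr(T\le t,Z=i)$ is continuous. Let $N_i(t)$ count the pairs with $T\le t$ and $Z=i$, and put $P=\sum P_i$ and $N=\sum N_i$. Then $N_i$ has compensator
$$A_i(t)=\int_0^t\frac{n-N(u-)}{1-P(u)}\,dP_i(u).$$
For bounded predictable $\varphi$, the integral $\int\varphi\,d(N_i-A_i)$ is a martingale with second moment $\mathbb E\int\varphi^2dA_i$ [ABGK93].

(M2) If $M$ is a square-integrable martingale started at $0$, and $c>0$ is deterministic, continuous and nonincreasing, then
$$\mathbb E\sup(cM)^2\le16\int c^2\,d(\mathbb EM^2).$$
Indeed, integration by parts gives $|cM|\le2\sup|\int c\,dM|$, and Doob's inequality applies.

**From pointwise to global guarantees.** An estimator has *scale* $\rho$ if it outputs $[0,1]$-valued step functions, not necessarily monotone, with
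$$\Pr\big(\max_i|\hat F_i(x)-F_i(x)|>t\big)\le\rho(x)/t\qquad(0<x<1,\ t>0).$$
The next three lemmas are proved in Appendix A.

**Lemma 1.1.** *Let $\tilde F_i$ be the pointwise median of $4\lceil\log(1/\delta)\rceil+1$ independent copies of an estimator of scale $\rho$, and let $\mathrm{err}(x)=\max_i|\tilde F_i(x)-F_i(x)|$. For any fixed interval $I$ and finite set $X$, each of the following holds with probability at least $1-\delta$:*
$$\int_I\mathrm{err}\le22\int_I\rho,\qquad\max_X\mathrm{err}\le22\Big(\sum_X\rho^2\Big)^{1/2}.$$

**Lemma 1.2.** *Let $k\ge3$ and $K\ge1$. Suppose that, for every $m$, a polynomial-time estimator using $m$ records has scale*
$$\rho(x)=\frac{K}{(1-x)\sqrt{m(\lambda x)^{k-1}}}$$
*on $\mathcal F_{k,\lambda}$. Then $O(K^2S_L\log(1/\delta))$ records suffice in Lévy distance and $O(K^2S_2\log(1/\delta))$ suffice in Wasserstein distance, in polynomial time.*

In Wasserstein bounds we may output non-monotone functions $[0,1]\to[0,1]$. Increasing rearrangement turns such a function into a distribution function without increasing its $L^1$ distance to any nondecreasing function [CFG09]. Our outputs are piecewise linear, so this takes polynomial time.

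**Lemma 1.3.** *Let $\kappa\le1$, and let all models below lie in $\mathcal F_{k,\lambda}$.*

*(a) If two models have $d(F_1,F_1')>2\varepsilon$ and their single-record laws have $\mathsf h^2\le\kappa$, then $\Omega(\log(1/\delta)/\kappa)$ records are needed.*

*(b) Suppose models $F^\omega$, $\omega\in\{0,1\}^L$, satisfy $\mathcal W(F_1^\omega,F_1^{\omega'})\ge20\varepsilon\|\omega-\omega'\|_1/L$. If the single-record laws have $\mathsf h^2\le\kappa$ whenever $\|\omega-\omega'\|_1=1$, then $\Omega(1/\kappa)$ records are needed in Wasserstein distance.*

## 2 Estimation from First-price Records

**Definition 2.1 (First-Price Record).** A first-price record is the pair $(Y,Z)$, where $Z$ is the highest bidder and $Y=X_Z$.

### 2.1 Estimation of Bid Distributions

**Theorem 2.2 (First-Price Auctions: Sharp Rates).** *We have*
$$n_1(D_L)=\Theta\big(S_L\log(1/\delta)\big),\qquad n_1(\mathcal W)=\Theta\big(S_1\log(1/\delta)\big),$$
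*except that for $k=3$ the Wasserstein lower bound is $\Omega(S_1)$. The upper bounds are attained in polynomial time.*

Here is the intuition. The accuracy at $x$ is governed by $\min_iU_i(x)\ge(\lambda x)^{k-1}$, rather than by the smaller quantity $H(x)$. Below a cutoff $a$ we ignore the data and output the midpoint of the band (1), at Wasserstein cost $(1-\lambda)a/2$. Above the cutoff the error decays like $x^{-(k-1)/2}$, so for $k\ge4$ it needs only a $1/k$ share of the error budget. We can therefore take $a$ close to $2\varepsilon/(1-\lambda)$.

Given $n$ records, let $N(y)=\#\{j:Y_j\le y\}$ and
$$\hat F_i(x)=\exp\Big(-\sum_{j:\,Y_j\ge x,\ Z_j=i}\frac1{N(Y_j)}\Big).$$

**Lemma 2.3.** *For $p\in(0,1)$ put $\gamma(p)=\min_iU_i(p)$ and $v(p)=\sum_i\int_p^1dF_i/U_i$. Then $v(p)\le2/\gamma(p)$, and for $t\in(0,1]$,*
$$\Pr\Big(\max_i\sup_{x\ge p}|\hat F_i(x)-F_i(x)|>t\Big)\le\frac4{n\gamma(p)t}+\frac{512\,v(p)}{nt^2}.$$

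#### 2.1.1 Proof of Lemma 2.3

Write $\gamma=\gamma(p)$. We have $\sum_iU_i\,dF_i=dH$, and $U_i\ge\max(\gamma,H)$ on $[p,1]$. Hence
$$v(p)\le\int_0^\infty\frac{dh}{\max(\gamma,h)^2}=\frac2\gamma.$$

Let time run from $1$ down to $0$. Since $\Pr(Y\in dy,Z=i)=U_i\,dF_i$, fact (M1) shows that
$$M_i(x)=-\log\hat F_i(x)-\int_x^1\mathbf 1\{N>0\}\frac{dF_i}{F_i}$$
is a martingale. As $N(y)$ is binomial,
$$\mathbb E\frac{\mathbf 1\{N>0\}}N\le\mathbb E\frac2{N+1}\le\frac2{nH}.$$
So the increments of $\mathbb EM_i^2$ are at most $2\,dF_i/(nHF_i)$. Fact (M2) with weight $F_i$ gives
$$\sum_i\mathbb E\sup_{x\ge p}\big(F_i(x)M_i(x)\big)^2\le\frac{32\,v(p)}n.$$
Thus, except with probability $512v(p)/(nt^2)$, we have $F_i|M_i|\le t/4$ on $[p,1]$ for all $i$.

Let $p_i=\min\{x\ge p:F_i(x)\ge t/4\}$ and $p'=\min_ip_i$. Then $H(p')\ge\gamma t/4$, so $N(p')>0$ except with probability $e^{-n\gamma t/4}\le4/(n\gamma t)$.

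Suppose both good events hold. On $[p_i,1]$ we have $\hat F_i=F_ie^{-M_i}$ and $|M_i|\le1$, so $|\hat F_i-F_i|\le2F_i|M_i|\le t/2$. If $p_i>p$, then $F_i(p_i)=t/4$, and monotonicity puts both $F_i$ and $\hat F_i$ in $[0,3t/4]$ on $[p,p_i]$. ∎

#### 2.1.2 Proof of the Upper Bounds in Theorem 2.2

Use batches of $m$ records. Since $\min(1,u)\le\sqrt u$, Lemma 2.3 shows that the estimator has both of the scales
$$\rho_1(x)=\frac C{\sqrt{m(\lambda x)^{k-1}}},\qquad\rho_2(x)=\frac4{m(\lambda x)^{k-1}}+C\sqrt{\frac{v(x)}m}.$$
Lemma 1.2 with $K=O(1)$ settles Lévy distance for $k\ge3$ and Wasserstein distance for $k\ge4$. Three cases remain.

**Lévy, $k=2$.** Take $p=2\varepsilon$, $t=\varepsilon$ and $m=O(1/(\lambda\varepsilon^3))$ in Lemma 2.3. One batch is then $\varepsilon$-accurate on $[2\varepsilon,1]$ with probability $9/10$, and the median of $O(\log(1/\delta))$ batches is so with probability $1-\delta$. Output $0$ for $x<\varepsilon$, and the median evaluated at $\max(x,2\varepsilon)$ otherwise. Its right-continuous version has Lévy error at most $\varepsilon$.

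**Wasserstein, $k=2$.** Apply Lemma 1.1 with $\int_0^1\rho_1=O(1/\sqrt{m\lambda})$.

**Wasserstein, $k=3$.** By Fubini and (1),
$$\int_0^1xv(x)\,dx=\sum_i\int_0^1\frac{y^2}{2U_i(y)}\,dF_i(y)\le\frac3{2\lambda^2}.$$
Cauchy–Schwarz then gives
$$\int_{\varepsilon/2}^1\rho_2\le\frac8{m\lambda^2\varepsilon}+\frac C\lambda\sqrt{\frac{\log(2/\varepsilon)}m}.$$
This is at most $\varepsilon/44$ for some $m=O(S_1)$. The interval $[0,\varepsilon/2]$ contributes at most $\varepsilon/2$ to the error, so Lemma 1.1 finishes the proof. ∎

### 2.2 Lower Bounds for First-price Records

Let $F_2,\dots,F_k$ equal $\lambda x$ on $[0,1/2]$ and be linear on $[1/2,1]$. Let $F_1=\lambda x+(1-\lambda)\Pi$, where $\Pi$ is a continuous distribution function.

If $\Pi$ and $\Pi'$ agree on $[b,1]$, with $b\le1/2$, then the two record laws satisfy
$$\mathsf h^2\le(\lambda b)^{k-1}\,\mathsf h^2(\Pi,\Pi').\tag{2}$$
To see this, note that the record is a function of $(X_2,\dots,X_k,\max_jX_j)$. Given $X_2,\dots,X_k$, the law of the maximum is the same in both models unless all these bids are below $b$. That event has probability $(\lambda b)^{k-1}$, and on it we apply the data-processing inequality.

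Write $Q_{[u,u']}$ for the uniform distribution function on $[u,u']$. Given $b$, put
$$\zeta=b/(8k),\qquad Q_0=Q_{[0,\zeta]},\qquad Q_1=Q_{[b-\zeta,b]}.$$

**Case 1: Wasserstein, $k\ge4$.** Take $b=\frac{2\varepsilon}{1-\lambda}(1+\frac1k)$, $\Pi=Q_0$ and $\Pi'=Q_1$. The distance is $(1-\lambda)(b-\zeta)>2\varepsilon$, while (2) gives $\mathsf h^2\le2e/S_1$. Apply Lemma 1.3(a).

**Case 2: Lévy, and Wasserstein with $k=2$.** Take
$$\Pi^\pm=\big(\tfrac14\pm5\varepsilon\big)Q_0+\big(\tfrac14\mp5\varepsilon\big)Q_1+\tfrac12Q_{[1/2,1]},\tag{3}$$
so that $\mathsf h^2(\Pi^+,\Pi^-)=O(\varepsilon^2)$.

For Lévy distance let $b=2\varepsilon(1+1/k)$. Then $\zeta+2\varepsilon<b-\zeta$, and
$$F_1^+(\zeta)-F_1^-(\zeta+2\varepsilon)=10(1-\lambda)\varepsilon-2\lambda\varepsilon>2\varepsilon.$$
So $D_L(F_1^+,F_1^-)>2\varepsilon$, while (2) gives $\mathsf h^2=O(1/S_L)$.

For Wasserstein distance with $k=2$ let $b=1/2$. The distance is $10(1-\lambda)\varepsilon(b-\zeta)>2\varepsilon$, and $\mathsf h^2=O(\lambda\varepsilon^2)$. Lemma 1.3(a) applies in both situations.

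**Case 3: Wasserstein, $k=3$.** Here many scales contribute equally. Put
$$L=\lfloor\tfrac12\log_4(1/\varepsilon)\rfloor,\quad x_j=4^{-j-1},\quad\eta_j=\frac{40\varepsilon}{Lx_j},\quad Q_{j,0}=Q_{[x_j,2x_j]},\quad Q_{j,1}=Q_{[2x_j,3x_j]}\tag{4}$$
for $j\in[L]$. Then $L\eta_j\le160\sqrt\varepsilon$, and the intervals $[x_j,3x_j]$ are disjoint. Let
$$\Pi^\omega=\sum_{j=1}^L\Big[\Big(\frac1L-\eta_j\Big)\frac{Q_{j,0}+Q_{j,1}}2+\eta_jQ_{j,\omega_j}\Big].$$
Flipping $\omega_j$ changes $F_1$ only on $[x_j,3x_j]$, by $(1-\lambda)\eta_jx_j\ge20\varepsilon/L$ in $L^1$. It changes $\Pi^\omega$ by $O(L\eta_j^2)$ in $\mathsf h^2$. By (2), the record law changes by $O(\lambda^2x_j^2L\eta_j^2)=O(\lambda^2\varepsilon^2/L)$. Lemma 1.3(b) completes the proof of Theorem 2.2. ∎

## 3 Estimation from Second-price Records

**Definition 3.1 (Second-Price Record).** A second-price record is the pair $(Y,Z)$, where $Z$ is the highest bidder and $Y=\max_{j\ne Z}X_j$.

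**Theorem 3.2 (Second-Price Auctions: No Density Upper Bound).** *We have*
$$\Omega\big(S_L\log\tfrac1\delta\big)\le n_2(D_L)\le O\big(\tfrac{k^2}{\lambda^2}S_L\log\tfrac1\delta\big),$$
$$\Omega\big(\tfrac1kS_2\log\tfrac1\delta\big)\le n_2(\mathcal W)\le O\big(\tfrac{k^2}{\lambda^2}S_2\log\tfrac1\delta\big),$$
*except that for $k=3$ the Wasserstein lower bound is $\Omega(S_2)$. The upper bounds are attained in polynomial time.*

If the densities are also at most $\eta$, the Kolmogorov error is at most $1+\eta$ times the Lévy error. So Theorem 3.2 implies [CDIZ22, Theorem 3.3], with an exponent of $1/\varepsilon$ that no longer depends on the density bounds.

For $k=2$, the pair $(1-Y,3-Z)$ is a first-price record for the bids $1-X_i$. Reflection preserves the class and both distances, so this case follows from Theorem 2.2. From now on $k\ge3$. The upper bounds follow from Lemma 1.2, Markov's inequality and the next result.

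**Theorem 3.3 (Pointwise Error).** *There is an estimator that uses $O(nk\log(n+k))$ arithmetic operations on $n$ second-price records, does not need to know $\lambda$, and satisfies*
$$\mathbb E\max_i|\hat F_i(x)-F_i(x)|\le\frac{Ck}{\lambda(1-x)\sqrt{n(\lambda x)^{k-1}}}$$
*for every $F\in\mathcal F_{k,\lambda}$ and $x\in(0,1)$.*

Section 3.1 outlines the method, Section 3.2 defines the estimator, and Section 3.3 analyzes it. Section 3.4 proves the lower bounds.

### 3.1 Approach

Let $G_i(x)=\Pr(Y\le x,Z=i)$ and $G=\sum_iG_i$. By independence,
$$dG_i=(1-F_i)\,dU_i=dU_i-H\,d\log U_i,\qquad H^{k-1}=\prod_iU_i.\tag{5}$$
In [CDIZ22] this system is solved by fixed-point iteration on successive intervals. The error bound doubles on each interval, and the two-sided density bounds limit the number of intervals.

We instead solve an empirical version of (5) exactly, one record at a time. We then find coordinates in which the difference between two solutions evolves like a signed measure under a Markov chain on the bidders. Error can move between bidders, but only new noise can increase its $\ell_1$ norm.

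The noise itself has large total variation, so we split it in two. One part has small variation. The other is uniformly small, and it matters only at times when the error is already small.

### 3.2 Estimator Definition

For $a\in(0,1]^k$ let
$$H(a)=\prod_ja_j,\qquad U_i(a)=H(a)/a_i,\qquad\Gamma(a)=\sum_iU_i(a)-(k-1)H(a).$$
Along any continuous path of bounded variation, $d\Gamma=\sum_i(1-a_i)\,dU_i$.

Given a state $a$ and a winner $i$, let $r^*=\max_{j\ne i}1/a_j$. For $1\le r\le r^*$ define
$$a_j(r)=\min(1,ra_j)\quad(j\ne i),\qquad a_i(r)=\frac{ra_i}{\prod_{j\ne i}\min(r,1/a_j)}.\tag{6}$$
One factor in the denominator equals $r$ and the others are nondecreasing. So $a_i(r)$ is nonincreasing, and the path stays in $(0,1]^k$.

Along this path $H(a(r))=rH(a)$, and $U_i$ is nondecreasing. For $j\ne i$ we have $U_j(a(r))=H(a)\max(r,1/a_j)$, which is nondecreasing and moves only while $a_j(r)=1$. Therefore
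$$(1-a_j)\,dU_j=\mathbf 1\{j=i\}\,d\Gamma\qquad\text{for all }j\in[k].\tag{7}$$
In particular $\Gamma$ is nondecreasing along the path, and it ends at $\Gamma(a(r^*))=1$.

> **Algorithm 1.**
> 1. Set $a_j=(n+k)^{-1/(k-1)}$ for all $j$.
> 2. Process the records in order of increasing price. For a record won by $i$, move along (6) so that $\Gamma$ increases by an amount between $\frac1{n+k+1}$ and $\frac1{n+k}$.
> 3. Let $\hat F(x)$ be the state after all records with price at most $x$.

Initially $\Gamma<k/(n+k)$, so every step is possible. Since $H(a)$ never decreases, $r^*\le(n+k)^{3/2}$. By (7), the map $r\mapsto\Gamma(a(r))$ is $k$-Lipschitz. Each step therefore needs $O(\log(n+k))$ rounds of bisection, of $O(k)$ operations each.

Write $\hat U_i=U_i(\hat F)$ and $\hat H=H(\hat F)$. Let $\hat G_i(x)$ be the total increase of $\Gamma$ due to records with winner $i$ and price at most $x$.

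### 3.3 Proof of Theorem 3.3

#### 3.3.1 Error Propagation

This step is deterministic. Take $F\in(0,1)^k$ and $\hat F\in(0,1]^k$. For $\theta\in[0,1]$ let $U_{i,\theta}=U_i^{1-\theta}\hat U_i^{\theta}$ and $H_\theta=H^{1-\theta}\hat H^\theta$. Define
$$w_i=\log\frac{\hat U_i}{U_i},\qquad s=\log\frac{\hat H}H=\frac1{k-1}\sum_iw_i,\qquad\bar H=\int_0^1H_\theta\,d\theta,\qquad V_i=(1-F_i)U_i.$$
We measure the error by
$$z_i=\hat U_i-U_i-\bar Hw_i=w_i\int_0^1(U_{i,\theta}-H_\theta)\,d\theta.$$

**Lemma 3.4.** *The numbers $z_i$ and $w_i$ have the same sign, and*
$$\min(1,|w_i|)\le\frac{3|z_i|}{V_i},\qquad\bar H\le U_i+\frac{|z_i|}{1-F_i}.$$

*Proof.* By weighted AM–GM, $H_\theta/U_{i,\theta}\le F_i^{1-\theta}\le1-(1-\theta)(1-F_i)$. This proves the sign claim and gives
$$|z_i|\ge V_i|w_i|\int_0^1(1-\theta)e^{\theta w_i}\,d\theta=V_i|\psi(w_i)|,\qquad\psi(w)=\int_0^1e^{\theta w}\,d\theta-1.$$
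The function $\psi$ is increasing and convex, with $\psi(0)=0$, $\psi'(0)=1/2$ and $\psi(-1)=-1/e$. Hence $|\psi(w)|\ge\min(1,|w|)/3$, which is the first inequality. The second follows from $\bar H\le\int_0^1U_{i,\theta}\,d\theta=U_i(1+\psi(w_i))$. ∎

**Lemma 3.5 (No Amplification).** *Let $F$ and $\hat F$ be continuous paths on $[t_0,t_1]$, with values in $(0,1)^k$ and $(0,1]^k$ respectively, along which all $U_i$ and $\hat U_i$ are nondecreasing. Suppose that*
$$(1-\hat F_i)\,d\hat U_i-(1-F_i)\,dU_i=dR_i+dD_i\tag{8}$$
*for continuous functions $R_i,D_i$ of bounded variation. Then $\Phi=\sum_i|z_i-R_i|$ satisfies*
$$\Phi(t_1)\le\Phi(t_0)+\sum_i\mathrm{TV}(D_i)+2\sum_i\int_{t_0}^{t_1}|w_i|\,\mathbf 1\{|z_i|\le|R_i|\}\,d\bar H.$$

*Proof.* All differentials other than $d\theta$ are in time. Define the nonnegative measures
$$dJ_i=\int_0^1\big(H_\theta\,d\log U_{i,\theta}\big)\,d\theta.$$
Since $\prod_iU_{i,\theta}=H_\theta^{k-1}$, we have $\sum_idJ_i=(k-1)\,d\bar H$. In particular $\bar H$ is nondecreasing.

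Differentiating $H_\theta\,d\log U_{i,\theta}$ in $\theta$ and integrating over $[0,1]$ gives
$$\hat H\,d\log\hat U_i-H\,d\log U_i=s\,dJ_i+\bar H\,dw_i.$$
The left side of (8) therefore equals $d(\hat U_i-U_i)-\bar H\,dw_i-s\,dJ_i$. With $y_i=z_i-R_i$, we obtain the exact identity
$$dy_i=dD_i-w_i\,d\bar H+s\,dJ_i.\tag{9}$$

Since $y_i$ is continuous and of bounded variation, $d|y_i|=\operatorname{sgn}(y_i)\,dy_i$. If $|z_i|>|R_i|$, then $y_i$ has the sign of $w_i$. So in all cases
$$-\operatorname{sgn}(y_i)\,w_i\le-|w_i|+2|w_i|\,\mathbf 1\{|z_i|\le|R_i|\}.$$
The last terms of (9) contribute at most
$$|s|\sum_idJ_i=\Big|\sum_iw_i\Big|\,d\bar H\le\sum_i|w_i|\,d\bar H.$$
This cancels against the terms $-|w_i|\,d\bar H$. Summing over $i$ and integrating proves the lemma. ∎

#### 3.3.2 Splitting the Sampling Noise

Fix $x\in(0,1)$ and put
$$\gamma=\min_iU_i(x),\qquad\tau=\lambda(1-x),\qquad\sigma=\big(n(\lambda x)^{k-1}\big)^{-1/2}.$$
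Theorem 3.3 is trivial if $\sigma>1/4$, so assume $\sigma\le1/4$. Then $n\gamma\ge\sigma^{-2}\ge16$.

We have $H(x)\le\gamma$ and $G_i\le U_i=H/F_i$, so $G(x)\le k\gamma/(\lambda x)$. Since $k\ge3$, it follows that
$$\frac1n\le\sqrt{\frac\gamma n}\le\sigma\gamma,\qquad\frac{G(x)}{\sqrt n}\le k\sigma\gamma.\tag{10}$$

**Lemma 3.6.** *On $[0,x]$ we can write $\hat G_i-G_i=R_i+D_i$, where both terms have bounded variation and finitely many jumps, $R_i$ vanishes near $0$, and*
$$\mathbb E\sum_i\mathrm{TV}(D_i)\le Ck\sigma\gamma.$$
*Moreover, there are random variables $\Lambda_i\ge0$ with $\mathbb E\Lambda_i\le6\sigma$ such that each value and each left limit of $R_i$ satisfies one of the following:*

*(A) $|R_i|\le\Lambda_iV_i$;*

*(B) $16/n\le U_i\le2\gamma$ and $|R_i|\le V_i/\sqrt{nU_i}$.*

*Proof.* Let $N_i(t)$ count the records with winner $i$ and price at most $t$, let $N=\sum_iN_i$, and let $A_i$ be the compensator from (M1). The martingale $M_i=(N_i-A_i)/n$ has quadratic variation $[M_i]=N_i/n^2$, so $\mathbb E\,d[M_i]=dG_i/n$.

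Write $\hat G_i-G_i=M_i+B_i$, where
$$dB_i=\frac{G(t)-N(t-)/n}{1-G(t)}\,dG_i+d\big(\hat G_i-N_i/n\big).$$
We have $\mathbb E|G(t)-N(t-)/n|\le\sqrt{(1-G(t))/n}$. Together with the step sizes of Algorithm 1 and (10), this gives
$$\mathbb E\sum_i\mathrm{TV}(B_i)\le\frac1{\sqrt n}\int_0^{G(x)}\frac{dg}{\sqrt{1-g}}+\frac{k+1}n\le\frac{2G(x)}{\sqrt n}+\frac{k+1}n\le Ck\sigma\gamma.$$
We will take $D_i=B_i+M_i-R_i$. It remains to construct $R_i$ with $\mathbb E\,\mathrm{TV}(M_i-R_i)\le C\sqrt{\gamma/n}$.

Let $t_i$ solve $U_i(t_i)=16/n$, and let $t_i'$ be the last time in $[0,x]$ with $U_i\le2\gamma$. These times are deterministic, and $0<t_i\le t_i'\le x$.

**Phase 1: $[0,t_i]$.** Set $R_i=0$. The expected variation of $M_i$ here is at most $2G_i(t_i)\le32/n$.

**Phase 2: $[t_i,t_i']$.** Let $\beta=(1-F_i)\sqrt{U_i/n}$, which is the bound in (B). Let $R_i$ follow the increments of $M_i$, but reset it to $0$ whenever its absolute value reaches or exceeds $\beta$. Then (B) holds. There are finitely many resets, since $\beta$ is bounded below and $M_i$ has bounded variation.

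Let $T_1,T_2,\dots$ be the reset times and $\Delta_1,\Delta_2,\dots$ the amounts removed, so that $|\Delta_m|\ge\beta(T_m)$. The product rule for $R_i^2/\beta$ gives
$$\sum_m|\Delta_m|\le\sum_m\frac{\Delta_m^2}{\beta(T_m)}\le\int\frac{2R_i(t-)\,dM_i+d[M_i]}\beta-\int\frac{R_i^2}{\beta^2}\,d\beta,$$
with integrals over $(t_i,t_i']$. The martingale integral has a bounded predictable integrand and so has mean zero. Also $|R_i|\le\beta$ and $-d\beta\le\sqrt{2\gamma/n}\,dF_i$. By (5),
$$\mathbb E\sum_m|\Delta_m|\le\int\frac{dU_i}{\sqrt{nU_i}}+\sqrt{\frac{2\gamma}n}\le3\sqrt{\frac{2\gamma}n}.$$
Reset once more at $t_i'$, which removes at most $\sqrt{2\gamma/n}$. In this phase $M_i-R_i$ changes only at resets, so its expected variation is at most $4\sqrt{2\gamma/n}$.

**Phase 3: $[t_i',x]$.** Set $R_i=M_i-M_i(t_i')$, so that $M_i-R_i$ is constant, and let $\Lambda_i=2\sup_{[t_i',x]}|R_i|/U_i$. If $t_i'=x$, then $\Lambda_i=0$. Otherwise $F_i(x)=H(x)/U_i(x)\le1/2$, so $V_i\ge U_i/2$ and (A) holds. In that case (M2) gives
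$$\mathbb E\Lambda_i^2\le\frac{64}n\int_{2\gamma}^\infty\frac{du}{u^2}=\frac{32}{n\gamma}\le32\sigma^2.\qquad∎$$

#### 3.3.3 Completing the Proof of Theorem 3.3

We first make all paths continuous. Almost surely the prices are distinct. Insert an interval of auxiliary time at each of the finitely many jump times of $\hat F$, the $R_i$ and the $D_i$. On each inserted interval:

- hold $F$ fixed;
- if a record arrives, move $\hat F$ along (6), and otherwise hold it fixed;
- interpolate every $R_i$ and $D_i$ linearly, using $\Gamma(\hat F)$ as the parameter if a record arrives.

By (5) and (7), equation (8) holds along the resulting paths. The total variations and the alternatives (A) and (B) are preserved.

Start at a time $t_0>0$ so small that no record has arrived, all $R_i$ vanish, and all $U_i<\hat U_i=1/(n+k)$. There $0<z_i\le1/n$, so $\Phi(t_0)\le k/n$. Define
$$\Xi=k\sigma+\sum_i\Lambda_i+\frac1\gamma\sum_i\mathrm{TV}(D_i).$$
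By Lemma 3.6, $\mathbb E\,\Xi\le Ck\sigma$.

Suppose for now that $\Xi\le\tau/12$. Then $|R_i|\le V_i/4$ everywhere. Wherever $|z_i|\le|R_i|$, Lemma 3.4 gives
$$|w_i|\le3|R_i|/V_i\qquad\text{and}\qquad\bar H\le2U_i.$$
Under (A) this yields $|w_i|\le3\Lambda_i$. Under (B) it yields $|w_i|\le3\sqrt{2/(n\bar H)}$ and $\bar H\le4\gamma$. Since $\bar H$ is continuous and nondecreasing,
$$\int|w_i|\,\mathbf 1\{|z_i|\le|R_i|\}\,d\bar H\le3\Lambda_i\bar H(x)+17\sqrt{\gamma/n}.$$
Lemma 3.5 and (10) now give
$$\Phi(x)\le C\gamma\,\Xi+6\,\Xi\,\bar H(x).$$

To bound $\bar H(x)$, apply Lemma 3.4 to a bidder with $U_i(x)=\gamma$. Since $|z_i(x)|\le V_i(x)/4+\Phi(x)$ and $1-F_i(x)\ge\tau$, we get $\bar H(x)\le2\gamma+\Phi(x)/\tau$. As $6\Xi/\tau\le1/2$, it follows that $\Phi(x)\le C\gamma\,\Xi$.

For every bidder, $V_i(x)\ge\tau\gamma$ and $|R_i(x)|/V_i(x)\le\max(\Lambda_i,\sigma)\le\Xi$. So Lemma 3.4 gives
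$$\min(1,|w_i(x)|)\le C_1\Xi/\tau$$
for an absolute constant $C_1$, which we take to be at least $12$.

If $C_1\Xi<\tau$, our supposition holds, and $|w_i(x)|\le C_1\Xi/\tau$ for all $i$. Since $F_i,\hat F_i\le1$,
$$|\hat F_i(x)-F_i(x)|\le\Big|\log\frac{\hat F_i(x)}{F_i(x)}\Big|=|s-w_i|\le\frac52\max_j|w_j|\le\frac{5C_1\Xi}{2\tau}.$$
If $C_1\Xi\ge\tau$, the same final bound is trivial. Taking expectations proves Theorem 3.3. ∎

### 3.4 Lower Bounds for Second-price Records

The examples of Section 2.2 are easier to distinguish under second-price rules, because the weak bidder's distribution affects the prices at which the others win. We hide this effect by also perturbing the other bidders.

Let $\ell=k-2$, and write $(f,\phi)$ for the model with distribution functions $F_1=f$ and $F_2=\dots=F_k=\phi$. We compare it with
$$(\tilde f,\tilde\phi)=\big(fe^{\xi},\ \phi e^{-\xi/\ell}\big).$$
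This change preserves $U_j=f\phi^\ell$ for every $j\ge2$.

**Lemma 3.7.** *Suppose both models are absolutely continuous and lie in $\mathcal F_{k,\lambda}$, that $\xi=0$ on $[b,1]$, and that $\phi(b)\le1/2$.*

*(a) The record laws satisfy $\mathsf h^2\le C\big(1+\|\xi\|_\infty^2/k\big)\phi(b)^{k-1}$.*

*(b) If also $f(b)\le3/4$, $|\xi|\le\eta\le1/10$ and $|\xi'|\le\eta(k-1)\phi'/\phi$ almost everywhere, then $\mathsf h^2\le C\eta^2\phi(b)^{k-1}$.*

*Proof.* The record densities agree at prices above $b$. For a winner $j\ge2$, they are $(1-\phi)U_j'$ and $(1-\tilde\phi)U_j'$. On $[0,b]$,
$$\Big|\sqrt{1-\phi}-\sqrt{1-\tilde\phi}\Big|\le|\phi-\tilde\phi|\le\phi(b)\|\xi\|_\infty/\ell.$$
Since $U_j(b)\le\phi(b)^\ell$, these winners contribute at most $6\|\xi\|_\infty^2\phi(b)^k/k$ in total.

Under either model, the event $\{Z=1,Y\le b\}$ has probability at most $\phi(b)^{k-1}$. This proves (a). Under the hypotheses of (b), the likelihood ratio on that event is
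$$\frac{1-\tilde f}{1-f}\;e^{-(k-1)\xi/\ell}\Big(1-\frac{\xi'\phi}{\ell\phi'}\Big)=1+O(\eta),$$
which proves (b). ∎

Below, a distribution function specified only on an initial interval is extended linearly to the value $1$ at $1$. Its value at the end of that interval will be at most $1/2$, so the extension has slope at least $\lambda$. We also use the fact that $\lambda x\,g(x)$ has slope at least $\lambda$ whenever $g\ge1$ is nondecreasing. The notation $\zeta,Q_0,Q_1$ is as in Section 2.2.

**Case 1: Wasserstein, $k\ge4$.** Take $b=\frac{2\varepsilon}{1-\lambda}(1+\frac2k)$ and
$$f=\lambda x+(1-\lambda)\Big(\tfrac1kQ_0+\big(1-\tfrac1k\big)Q_1\Big),\qquad\tilde f=\lambda x+(1-\lambda)Q_0.$$
Their distance is $(1-\lambda)(1-1/k)(b-\zeta)>2\varepsilon$.

The function $\xi=\log(\tilde f/f)$ takes values in $[0,\log k]$ and is constant on $(0,\zeta]$. It is nonincreasing afterwards, because $\tilde f-f$ is nonincreasing there and $f$ is increasing. Set $\phi=k^{1/\ell}\lambda x$ on $[0,b]$. Then $\tilde\phi=\lambda x\,(ke^{-\xi})^{1/\ell}$, so both models lie in the class.

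Since $k^{1/\ell}\le2$, Lemma 3.7(a) gives $\mathsf h^2\le Ck(\lambda b)^{k-1}=O(k/S_2)$. Apply Lemma 1.3(a).

**Case 2: Lévy.** Take $b=2\varepsilon(1+1/k)$, and let $f=F_1^-$ and $\tilde f=F_1^+$ come from (3). We showed that $D_L(f,\tilde f)>2\varepsilon$. Again $\xi$ is constant on $(0,\zeta]$. On $[\zeta,b]$ we have $f\ge1/10$ and
$$e^\xi=1+\frac{10(1-\lambda)\varepsilon(1-Q_1)}f.$$
So $\xi$ is nonincreasing, $0\le\xi\le100\varepsilon$, and $|\xi'|\le C\varepsilon(1+Q_1')$.

Set $\phi=\lambda x\exp\big((1+Q_1)/\ell\big)$ on $[0,b]$. Both models lie in the class, and $(k-1)\phi'/\phi\ge1+Q_1'$ on this interval. Lemma 3.7(b) with $\eta=C\varepsilon$ gives $\mathsf h^2\le C\varepsilon^2(\lambda b)^{k-1}=O(1/S_L)$. Apply Lemma 1.3(a).

**Case 3: Wasserstein, $k=3$.** Use the notation (4), and on $[0,1/4]$ put
$$f_*=\lambda x+\tfrac14Q_{[0,x_L]},\qquad g_\omega=\sum_j\eta_jQ_{j,\omega_j},\qquad f_\omega=f_*+g_\omega,\qquad\phi_\omega=\frac{2\lambda xf_*}{f_\omega}.$$
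The values at $1/4$ and the product $f_\omega\phi_\omega$ do not depend on $\omega$.

On $[0,x_L]$ we have $g_\omega=0$. On $(x_L,1/4]$ we have $f_*\ge1/4$ and $f_*'=\lambda$, while $g_\omega$ and $xg_\omega'$ are $O(\sqrt\varepsilon)$. Hence
$$\phi_\omega'=2\lambda\big(1+O(\sqrt\varepsilon)\big)\ge\lambda,\qquad\phi_\omega'/\phi_\omega\ge1/(2x),$$
and all these models lie in the class.

Flipping $\omega_j$ changes $f_\omega$ by $\pm\eta_j(Q_{j,0}-Q_{j,1})$, which has $L^1$ norm $40\varepsilon/L$. The corresponding $\xi$ is supported on $[x_j,3x_j]$ and satisfies $|\xi|+|x\xi'|\le C\eta_j$. Lemma 3.7(b) with $b=3x_j$ gives
$$\mathsf h^2\le C\eta_j^2(\lambda x_j)^2=O(\lambda^2\varepsilon^2/L^2).$$
This is smaller by a factor $L$ than in the first-price construction. Lemma 1.3(b) yields the bound $\Omega(S_2)$ and completes the proof of Theorem 3.2. ∎

## 4 Conclusion

A lower bound on the densities suffices to learn continuous bid distributions on their whole support, in either auction format. For fixed $k$, $\lambda$ and $\delta$, the optimal Lévy error from $n$ records has order $n^{-1/(k+1)}$. The optimal Wasserstein error has order $n^{-1/2}$ for $k=2$ and $n^{-1/(k-1)}$ for $k\ge4$. The formats differ in order only for three bidders, where the Wasserstein rates are $\sqrt{\log n/n}$ and $\log n/\sqrt n$.

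Two smaller questions remain open. Our second-price bounds leave a prefactor gap of at most $O(k^3/\lambda^2)$. For three bidders, we have not determined the exact dependence of the Wasserstein sample complexity on $\delta$.

## A Omitted Proofs from the Preliminaries

### A.1 Proof of Lemma 1.1

Let $p=\lceil\log(1/\delta)\rceil\ge2$. If $\mathrm{err}(x)>t$, then at least $2p+1$ of the $4p+1$ copies have maximal error above $t$ at $x$. For $t\ge4\rho(x)$, this has probability at most
$$2^{4p+1}\big(\rho(x)/t\big)^{2p+1}\le\big(4\rho(x)/t\big)^{2p}.$$
Integrating the tail gives $\|\mathrm{err}(x)\|_{L^p}\le8\rho(x)$. By Minkowski's inequality and $p\ge2$,
$$\Big\|\int_I\mathrm{err}\Big\|_{L^p}\le8\int_I\rho,\qquad\big\|\max_X\mathrm{err}\big\|_{L^p}\le8\Big(\sum_X\rho^p\Big)^{1/p}\le8\Big(\sum_X\rho^2\Big)^{1/2}.$$
A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le\delta$, and $8e<22$. ∎

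### A.2 Proof of Lemma 1.2

Let $\tilde F_i$ be the median from Lemma 1.1, computed from batches of size $m$.

**Lévy distance.** Let $X=\{\min(2j\varepsilon,1-2\varepsilon):j\ge1\}$. Splitting the sum at $1/2$ and using $k\ge3$, we get
$$\sum_{x\in X}\frac1{(1-x)^2x^{k-1}}\le C(2\varepsilon)^{-(k-1)}+C2^k\varepsilon^{-2}=O\big((2\varepsilon)^{-(k-1)}\big).$$
So for some $m=O(K^2S_L)$, we have $\max_X\mathrm{err}\le\varepsilon$ with probability $1-\delta$.

For $x\in[\varepsilon,1-\varepsilon)$, let $\pi(x)$ be the nearest point of $X$, with ties broken upward. Then $|\pi(x)-x|\le\varepsilon$. Output $0$ for $x<\varepsilon$, output $1$ for $x\ge1-\varepsilon$, and in between output
$$\max\{\tilde F_i(y):y\in X,\ y\le\pi(x)\}.$$
This last value is within $\varepsilon$ of $F_i(\pi(x))$. The output is therefore a distribution function at Lévy distance at most $\varepsilon$ from $F_i$.

**Wasserstein distance, $k=3$.** On $I=[\varepsilon/4,1-\varepsilon/4]$ we have $\int_I\rho\le2K\log(4/\varepsilon)/(\lambda\sqrt m)$. This is at most $\varepsilon/44$ for some $m=O(K^2S_2)$. The complement of $I$ contributes at most $\varepsilon/2$ to the error.

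**Wasserstein distance, $k\ge4$.** Put
$$a=\frac{2\varepsilon}{1-\lambda}\Big(1-\frac1k\Big)\le4\varepsilon,\qquad I=\Big[a,\ 1-\frac\varepsilon{2k}\Big].$$
Output $\lambda x+(1-\lambda)/2$ on $[0,a)$ and $\tilde F_i$ elsewhere. By (1), the $L^1$ error outside $I$ is at most $\varepsilon(1-1/k)+\varepsilon/(2k)$. On $I$,
$$\int_I\frac{x^{-(k-1)/2}}{1-x}\,dx\le\frac{4a^{-(k-3)/2}}{k-3}+2^{(k-1)/2}\log\frac k\varepsilon\le\frac Ck\,a^{-(k-3)/2}.$$
The last step holds because $k\log(k/\varepsilon)(8\varepsilon)^{(k-3)/2}$ is bounded for $k\ge4$ and $\varepsilon\le\varepsilon_0$. Hence
$$22\int_I\rho\le\frac{CK\varepsilon}{k\sqrt{m(\lambda a)^{k-1}}}.$$
This is at most $\varepsilon/(2k)$ for some $m=O\big(K^2(\lambda a)^{-(k-1)}\big)$. Finally, $(\lambda a)^{-(k-1)}\le eS_2$. ∎

### A.3 Proof of Lemma 1.3

These are the methods of Le Cam and Assouad [Tsy09, Chapter 2]. If two laws have $\mathsf h^2\le\kappa\le1$, then the two error probabilities of any test based on $n$ samples sum to at least
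$$\tfrac12(1-\kappa/2)^{2n}\ge\tfrac12e^{-2n\kappa}.$$

For (a), choose the model nearer to the estimate. This test errs with probability at most $\delta$ under each model, so $2\delta\ge\frac12e^{-2n\kappa}$.

For (b), choose $\hat\omega$ so that $F_1^{\hat\omega}$ is nearest to the estimate. With probability at least $9/10$ we have $\|\hat\omega-\omega\|_1\le L/10$, so $\mathbb E\|\hat\omega-\omega\|_1\le L/5$. For uniformly random $\omega$, applying the testing bound to each coordinate gives $\mathbb E\|\hat\omega-\omega\|_1\ge\frac L4e^{-2n\kappa}$. Hence $e^{-2n\kappa}\le4/5$. ∎
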